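\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\d{\delta}

\begin{document}

\title{A short proof of global convergence of the Dynamical Systems
Method for monotone operators
\footnote{Math subject classification: 47H05, 47J06, 47J07, 65J15.
Key words: dynamical systems method, monotone operators, ill-posed
problems, minimal-norm solution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $B(u)=f$ be a solvable equation with a monotone operator in a real
Hilbert space. Ramm proved that the regularized continuous Newton method
recovers its minimal-norm solution from any starting point, for exact and
for noisy data. We give a short proof of this theorem. The trajectory is
the preimage of a line segment, so one formula covers both kinds of data,
and the regularization is removed by expanding a square. The proof uses no
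weak convergence, no theorem from the theory of monotone operators, and no
existence theorem for differential equations. It needs only $B\in C^1$.
\end{abstract}

\section{Introduction}

This note concerns the dynamical systems method (DSM) for the equation
$$
B(u)-f=0
\eqno{(1.1)}
$$
in a real Hilbert space $H$. Our hypothesis is:

\medskip
A) {\it The operator $B:H\to H$ is continuously Fr\'echet differentiable,
$(B(u)-B(v),u-v)\geq 0$ for all $u,v\in H$, and the set $N$ of solutions
to (1.1) is not empty.}
\medskip

Ramm [1] assumes in addition that $B$, $B'$ and $B''$ are bounded on balls.
We write $y$ for the element of $N$ of least norm. Its existence and
uniqueness will come out of the proof.

For $\ep>0$ put $A_\ep(u):=B'(u)+\ep I$. Given $u_0\in H$, the method
follows the solution $u=u_\ep(t)$ of
$$
\dot u=-A_\ep(u)^{-1}[B(u)+\ep u-f],\qquad u(0)=u_0.
\eqno{(1.2)}
$$
The main theorem of [1], whose numbering of formulas we keep in this
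section, makes four assertions. The first two are
$$
u_\ep(t)\ \hbox{exists for all }t\geq0,\quad
V_\ep:=\lim_{t\to\infty}u_\ep(t)\ \hbox{exists},\quad
B(V_\ep)+\ep V_\ep=f,
\eqno{(1.3)}
$$
$$
\lim_{\ep\to0}\|V_\ep-y\|=0.
\eqno{(1.4)}
$$
The third is that one may stop at the finite time
$$
t_\ep:=-2\log\ep\qquad(0<\ep<1),
\eqno{(1.5)}
$$
in the sense that
$$
\lim_{\ep\to0}\|u_\ep(t_\ep)-y\|=0.
\eqno{(1.6)}
$$
The fourth concerns data $f_\d$ with $\|f_\d-f\|\leq\d$. If $w=w_\d(t)$
solves
$$
\dot w=-A_\ep(w)^{-1}[B(w)+\ep w-f_\d],\qquad w(0)=u_0,
\eqno{(1.7)}
$$
then $\ep=\ep(\d)$ and a stopping time $t_\d$ can be chosen so that
$$
\lim_{\d\to0}\|w_\d(t_\d)-y\|=0.
\eqno{(1.8)}
$$

In [1] the trajectory comes from the existence theory for Lipschitz vector
fields, and its limit from a bound on its speed. For (1.4), a weak limit of
$V_\ep$ is extracted, identified by the weak closedness of monotone
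hemicontinuous operators, and then shown to be a strong limit. For (1.8),
the trajectory estimates are repeated and a second equilibrium is compared
with $V_\ep$. The later papers [2] and [3] treat exact data, a
time-dependent $\ep$, and $B\in C^1$. They rest on two quoted theorems:
the Minty--Browder theorem that $B+\ep I$ is onto, and (1.4) itself.

{\it We derive all four assertions from the monotonicity inequality, using
only the following two facts of calculus.}

\smallskip
(i) (Lax--Milgram.) A bounded linear operator $T$ on $H$ with
$(Th,h)\geq\ep\|h\|^2$ for all $h$, where $\ep>0$, is invertible, and
$\|T^{-1}\|\leq\ep^{-1}$.

(ii) (Inverse function theorem.) If $F:H\to H$ is $C^1$ and $F'(u)$ is
boundedly invertible, then $F$ is a $C^1$ diffeomorphism of a neighborhood
of $u$ onto a neighborhood of $F(u)$.
\smallskip

The devices in the proof have precedents. Step 1 is the classical
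open-and-closed argument for global inversion. Taking the residual as the
new unknown, as in Step 2, is the idea of [2] and [3]. Step 3 is the
monotone-norm argument of Halpern [4] for nonexpansive maps, which is also
known as a lemma of Crandall and Pazy [5]; its case $b=0$ is inequality
(2.3) of [1]. Our contribution is to combine them into a self-contained
proof in which the speed bound, the weak limits, the quoted theorems and
the separate treatment of noise all drop out.

Section 2 contains the whole proof. Section 3 is a supplement, which
obtains the iterative theorem of [1] from the same inequalities.

\section{Statement and Proof of the Theorem}

{\bf Theorem 2.1.} {\it Assume A), and let $u_0\in H$ be arbitrary. Then
(1.2) and (1.7) have unique global solutions, and (1.3), (1.4) and (1.6)
are valid. Relation (1.8) is valid whenever
$$
\ep(\d)\to0\quad\hbox{and}\quad\frac{e^{-t_\d}+\d}{\ep(\d)}\to0
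\qquad\hbox{as }\d\to0,
\eqno{(2.1)}
$$
in particular for $t_\d=t_{\ep(\d)}$ if $\ep(\d)\to0$ and
$\d/\ep(\d)\to0$.}

\medskip

{\bf Proof of Theorem 2.1.} For $\ep\geq0$ let $F_\ep(u):=B(u)+\ep u-f$.
The monotonicity of $B$ says that
$$
(F_\ep(u)-F_\ep(v),u-v)\geq\ep\|u-v\|^2,
\eqno{(2.2)}
$$
and therefore
$$
\|F_\ep(u)-F_\ep(v)\|\geq\ep\|u-v\|.
\eqno{(2.3)}
$$

{\it Step 1. For $\ep>0$, $F_\ep$ is a $C^1$ diffeomorphism of $H$ onto
$H$.} Put $u=v+sh$ in (2.2), divide by $s^2$, and let $s\to0$. This gives
$(A_\ep(v)h,h)\geq\ep\|h\|^2$, where $A_\ep=F_\ep'$. By (i) and (ii),
$F_\ep$ is a local diffeomorphism, so its range is open. By (2.3), $F_\ep$
is injective. Its range is also closed: if $F_\ep(x_n)\to r$, then $x_n$ is
a Cauchy sequence by (2.3), and $F_\ep(\lim x_n)=r$. Since $H$ is
connected, the range is $H$.

\smallskip

{\it Step 2. The trajectory.} Problem (1.2) is the case $\d=0$ of (1.7).
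By Step 1 we may take $r:=F_\ep(w)$ as the unknown. Since
$\dot r=A_\ep(w)\dot w$, equation (1.7) is equivalent to
$\dot r=(f_\d-f)-r$. Hence its unique solution is
$$
w_\d(t)=F_\ep^{-1}\big(e^{-t}F_\ep(u_0)+(1-e^{-t})(f_\d-f)\big),
\qquad t\geq0.
\eqno{(2.4)}
$$
For $\d=0$ this tends to $V_\ep=F_\ep^{-1}(0)$ as $t\to\infty$, which is
(1.3). For any $\d\geq0$, (2.3) and (2.4) give
$$
\|w_\d(t)-V_\ep\|\leq\frac{e^{-t}\|F_\ep(u_0)\|+\d}{\ep}.
\eqno{(2.5)}
$$

{\it Step 3. The limit $\ep\to0$.} Let $a>b\geq0$, and let $z$ be a zero of
$F_b$. Thus $z=V_b$ if $b>0$, and $z$ is any point of $N$ if $b=0$. Since
$F_b(V_a)=(b-a)V_a$, inequality (2.2) for $F_b$ gives $(V_a,z-V_a)\geq0$.
Expanding $\|V_a+(z-V_a)\|^2$, we obtain
$$
\|z-V_a\|^2\leq\|z\|^2-\|V_a\|^2.
\eqno{(2.6)}
$$
By (2.6), $\|V_\ep\|$ is nondecreasing as $\ep$ decreases, and it is
bounded by the norm of any point of $N$. So $\|V_\ep\|$ has a finite limit
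as $\ep\to0$. Then (2.6) with $z=V_b$ shows that $V_\ep$ satisfies the
Cauchy criterion. Its limit $v$ lies in $N$, because
$B(v)-f=\lim(-\ep V_\ep)=0$. Letting $a\to0$ in (2.6) gives
$\|z-v\|^2\leq\|z\|^2-\|v\|^2$ for all $z\in N$. Thus $v$ is the unique
element of $N$ of least norm, and (1.4) is proved.

\smallskip

Finally, $\|F_\ep(u_0)\|$ stays bounded as $\ep\to0$. So the right side of
(2.5) tends to zero both under (2.1) and for $\d=0$, $e^{-t}=\ep^2$.
Together with (1.4), this gives (1.8) and (1.6). $\Box$

\medskip

{\bf Remark 2.2.} The second condition in (2.1) cannot be weakened. Take
$H=\mathbb R$, $B(u)=\max(u-1,0)^3$, $f=0$, $f_\d=\d\leq1/2$ and $u_0=2$,
so that $y=0$. Whenever $w_\d(t)\leq1$, formula (2.4) reads
$$
\ep w_\d(t)=(1+2\ep)e^{-t}+(1-e^{-t})\d\geq(e^{-t}+\d)/2.
$$
Hence (1.8) forces $(e^{-t_\d}+\d)/\ep(\d)\to0$.

\section{Convergence of the Iterative Process}

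The second theorem of [1] states that step sizes $h_n$ and parameters
$\ep_n$ can be chosen so that
$$
u_{n+1}=u_n-h_nA_{\ep_n}(u_n)^{-1}F_{\ep_n}(u_n)
\eqno{(3.1)}
$$
converges to $y$. In [1], $\ep_n$ is specified implicitly, through the
error $\|u_n-V_{\ep_n}\|$. We use an explicit sequence of the type used by
Hoang and Ramm [6], and apply their induction to the residual instead of
the error.

\medskip

{\bf Theorem 3.1.} {\it Assume A), and let $B''$ exist and be bounded on
balls. For every $u_0\in H$ there are $\ep_0,m>0$ such that the process
(3.1) with $h_n=1$ and $\ep_n=\ep_0m/(m+n)$ converges to $y$.}

\medskip

{\bf Proof.} Let $d:=\|u_0\|+1$ and $R:=\|y\|+2d$, and let $M$ bound
$\|B''(u)\|$ for $\|u\|\leq R$. Choose
$$
m\geq8R/d,\qquad \ep_0>\max\{4Md,\ \|B(u_0)-f\|\},
$$
and put $\theta_n:=m/(m+n)$. Then $\ep_n=\ep_0\theta_n$,
$\theta_n-\theta_{n+1}\leq\theta_n^2/m$ and $\theta_n\leq2\theta_{n+1}$.
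We show by induction that
$$
\|F_{\ep_n}(u_n)\|\leq d\ep_0\theta_n^2.
\eqno{(3.2)}
$$
For $n=0$ this follows from the choice of $d$ and $\ep_0$. If (3.2) holds
for some $n$, then (i) and (2.3) give
$$
\|u_{n+1}-u_n\|\leq d\theta_n,\qquad\|u_n-V_{\ep_n}\|\leq d\theta_n.
\eqno{(3.3)}
$$
By (2.6), $\|V_{\ep_n}\|\leq\|y\|$, so $u_n$ and $u_{n+1}$ have norm at
most $R$. By (3.1) and Taylor's formula,
$\|F_{\ep_n}(u_{n+1})\|\leq\frac12Md^2\theta_n^2$. Therefore
$$
\|F_{\ep_{n+1}}(u_{n+1})\|
\leq\tfrac12Md^2\theta_n^2+\ep_0(\theta_n-\theta_{n+1})R
\leq\left(\tfrac18+\tfrac18\right)d\ep_0\theta_n^2
\leq d\ep_0\theta_{n+1}^2.
$$
So (3.2) and (3.3) hold for all $n$. Now $u_n\to y$ by (3.3) and (1.4).
$\Box$

\begin{thebibliography}{9}

\bibitem{1} A.~G. Ramm, Dynamical Systems Method for ill-posed equations
with monotone operators, Commun. Nonlinear Sci. Numer. Simul., 10, N8,
(2005), 935--940; arXiv:math/0409326.

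\bibitem{2} N.~S. Hoang and A.~G. Ramm, Existence of solution to an
evolution equation and a justification of the DSM for equations with
monotone operators, Commun. Math. Sci., 7, N4, (2009), 1073--1079;
arXiv:0909.0517.

\bibitem{3} A.~G. Ramm, Justification of the Dynamical Systems Method
(DSM) for global homeomorphisms, (2010), arXiv:1012.2762.

\bibitem{4} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer.
Math. Soc., 73, (1967), 957--961.

\bibitem{5} M.~G. Crandall and A. Pazy, Semi-groups of nonlinear
contractions and dissipative sets, J. Funct. Anal., 3, (1969), 376--418.

\bibitem{6} N.~S. Hoang and A.~G. Ramm, An iterative scheme for solving
nonlinear equations with monotone operators, BIT, 48, N4, (2008),
725--741; arXiv:0804.3388.

\end{thebibliography}

\end{document}
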